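# A Short Proof That Maximizing the Smallest Eigenvalue of a Grounded Laplacian Matrix Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Zhou, Zhang and Chen proved that it is NP-hard to choose $k$ nodes of a connected unweighted graph so as to maximize the smallest eigenvalue of the grounded Laplacian matrix. Their proof, and a shorter one published in a later version of their work, depend on the hardness of vertex cover in 3-regular graphs. We give a simpler proof that starts from the unrestricted independent set problem. It attaches leaves to equalize the degrees and compares the smallest eigenvalue with the mean eigenvalue. On a 3-regular input no leaves are needed, so the known hardness for 3-regular graphs is recovered as a special case. A separate short argument shows that, on general connected graphs with $n$ nodes, the problem remains NP-hard when $k\le n^{\epsilon}$, for every fixed $\epsilon>0$.**

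***Index Terms*—Grounded Laplacian, smallest eigenvalue, node selection, NP-hardness, independent set.**

## I. Introduction

Fixing the states of some nodes in a network leads to the grounded Laplacian matrix, the part of the Laplacian indexed by the remaining nodes. Its smallest eigenvalue governs how fast followers converge to their leaders, and it measures the quality of a pinning scheme [1], [2].

The SMALLEST EIGENVALUE OPTIMIZATION problem asks which $k$ nodes of a connected unweighted graph should be grounded to make this eigenvalue largest. Wang, Zhou, Zhang and Chen [3, Theorem 4.1] showed that the problem is NP-hard. The shortest proof we know of appears in the later version by Zhou, Wang, Li and Zhang [4, Lemma 5.1 and Theorem 5.2].

That proof is already brief, and we simplify it in two respects. First, it requires the NP-completeness of vertex cover in 3-regular graphs, which has to be established by a further reduction with gadgets. Ours requires only the unrestricted problem from Karp's list [5], at the price of attaching leaves. Second, it treats covers and non-covers separately, splits the matrix into blocks along connected components, and evaluates a Rayleigh quotient on one block. We replace these steps with one chain of equivalences, read off from the trace.

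The new proof is in Section IV-B. The two subsections after it are not needed for the theorem. Section IV-C recovers the 3-regular case and adds that, unless P = NP, no approximation ratio above $2/3$ is achievable there in polynomial time. Section IV-D proves hardness on general connected graphs for budgets $k\le n^\epsilon$.

## II. Related Works

Bounds on the smallest eigenvalue in terms of degrees and edge boundaries are given in [1], [2]. We first describe the earlier hardness proofs, and then the ideas from other problems that we use.

Li, Peng, Shan, Yi and Zhang [6] reduced vertex cover in 3-regular graphs to maximizing current flow group closeness. Using blockwise inversion, they showed that the trace of the inverse grounded Laplacian detects vertex covers. The proof in [3] makes the same calculation and then passes to the smallest eigenvalue. The proof in [4] avoids the inverse by testing the all-ones vector on a component. We take from these works the observation that grounding a vertex cover leaves a diagonal matrix.

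A similar principle underlies the hardness of column subset selection, due to Çivril and Magdon-Ismail [7] and extended by Ipsen and Saibaba [8]. There the columns have unit length, and a selection attains the best conceivable value exactly when its Gram matrix is the identity. Approximation gaps are obtained by examining two columns. Our trace argument and our gap are Laplacian counterparts of these ideas.

For the adjacency matrix, the hardness of minimizing the spectral radius by node deletion follows from vertex cover in arbitrary graphs; see, for example, [9]. The extra obstacle for the Laplacian is its nonconstant diagonal. We remove it by padding degrees, a routine device in reductions. Our contribution is to combine these elementary ideas into a shorter proof.

## III. Preliminary

### A. Graphs and Matrices

All graphs are finite, simple, undirected and unweighted. For a graph $\mathcal G=(V,E)$ with $n$ nodes, $d_i$ denotes the degree of node $i$. The Laplacian $\boldsymbol L$ has diagonal entries $d_i$, entry $-1$ at each pair of adjacent nodes, and zeros elsewhere. We write $\boldsymbol I$ for an identity matrix and $\boldsymbol e_i$ for a standard basis vector.

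For a proper subset $S$ of $V$, the grounded Laplacian $\boldsymbol L(S)$ is the principal submatrix of $\boldsymbol L$ indexed by $V\setminus S$. Its smallest eigenvalue is $\lambda(S)$.

The main proof uses two facts about a real symmetric matrix. The mean of its eigenvalues equals the mean of its diagonal entries. If all its eigenvalues equal $t$, then the matrix is $t\boldsymbol I$.

### B. Independent Sets and Vertex Covers

A node set is *independent* if it contains no two adjacent nodes. It is a *vertex cover* if its complement is independent. The following two problems are NP-complete [5], the first being the clique problem in the complement graph.

- INDEPENDENT SET: given a graph $\mathcal H$ and an integer $r$, does $\mathcal H$ have an independent set of $r$ nodes?
- VERTEX COVER: given a graph $\mathcal H$ and an integer $c$, does $\mathcal H$ have a vertex cover of at most $c$ nodes?

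In INDEPENDENT SET we may assume that $\mathcal H$ is connected, has maximum degree at least 2, and has more than $r\ge1$ nodes. To see this, discard the trivial instances, so that $\mathcal H$ has at least $\max(2,r)$ nodes and $r\ge 1$. Then add one node adjacent to all others, which does not change the maximum size of an independent set.

## IV. Problem Formulation and Hardness

### A. Problem Statement

*Problem 1 (Smallest Eigenvalue Optimization):* Given a connected graph $\mathcal G=(V,E)$ with $n$ nodes and an integer $0<k<n$, find a set $S\subset V$ with $|S|\le k$ that maximizes $\lambda(S)$.

The decision version also receives a rational threshold $t$, and asks whether some feasible $S$ has $\lambda(S)\ge t$. The variant with $|S|=k$ is considered in [3] as well. All results below hold for both constraints.

### B. Hardness of the Problem

*Theorem 4.1:* The SMALLEST EIGENVALUE OPTIMIZATION problem and its decision version are NP-hard.

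**Proof.** Let $(\mathcal H,r)$ be an instance of INDEPENDENT SET as in Section III-B, with maximum degree $\Delta\ge2$. Attach new leaves to each node of $\mathcal H$ until its degree is $\Delta$. This produces, in polynomial time, a connected graph $\mathcal G=(V,E)$ with $n$ nodes, whose nodes of degree $\Delta$ are exactly those of $\mathcal H$. Put $k=n-r$ and $t=\Delta$.

For any proper subset $S$ of $V$, the diagonal entries of $\boldsymbol L(S)$ are at most $\Delta$, and hence so is the mean of its eigenvalues. The smallest eigenvalue therefore reaches $\Delta$ only if all eigenvalues equal $\Delta$. Thus

$$
\lambda(S)\ge\Delta
\iff \boldsymbol L(S)=\Delta\boldsymbol I
\iff V\setminus S\text{ is an independent set of }\mathcal H. \tag{1}
$$

So some feasible $S$ has $\lambda(S)\ge t$ if and only if $\mathcal H$ has an independent set of $n-k=r$ nodes. □

*Remark 4.2:* The reduction involves no numerical computation of eigenvalues. By (1), an optimal set $S^*$ settles the instance once we check whether $V\setminus S^*$ is an independent set of $\mathcal H$. The decision version also lies in NP, so it is NP-complete. Indeed, $\lambda(S)\ge t$ means that the rational matrix $\boldsymbol L(S)-t\boldsymbol I$ is positive semidefinite, and Gaussian elimination tests this in polynomial time [10].

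### C. Regular Graphs

The argument in [3] gives hardness for 3-regular graphs with $t=3$. To recover this form, we use the published result that INDEPENDENT SET is NP-complete on connected 3-regular graphs [11]. The earlier proofs rely on the same fact, stated for vertex covers. We need it only in this subsection.

*Corollary 4.3:* On connected 3-regular graphs, the decision version with $t=3$ is NP-hard. Moreover, unless P = NP, for no fixed $\rho>2/3$ does a polynomial-time algorithm on these graphs always return a feasible $S$ with $\lambda(S)$ at least $\rho$ times the optimum.

**Proof.** Apply the reduction of Theorem 4.1 to a connected 3-regular graph $\mathcal H$, with $r$ positive and less than its number of nodes. No leaves are attached, so $\mathcal G=\mathcal H$ and $t=3$. This proves the first claim.

If $V\setminus S$ contains adjacent nodes $i$ and $j$, the Rayleigh quotient of $\boldsymbol e_i+\boldsymbol e_j$ gives $\lambda(S)\le(3+3-2)/2=2$. On a yes-instance, an algorithm with ratio $\rho$ returns a set with $\lambda(S)\ge3\rho>2$. Its complement is then an independent set of at least $r$ nodes. On a no-instance no such set exists, so the algorithm would decide INDEPENDENT SET on these graphs. □

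### D. Small Budgets

The applications in [3], [4] have $k\ll n$. The reductions above do not address this regime, and neither do the earlier ones, since every vertex cover of a 3-regular graph contains at least half of the nodes. A different padding does.

*Theorem 4.4:* For every fixed $\epsilon>0$, Problem 1 and its decision version are NP-hard on connected graphs with $k\le n^\epsilon$.

**Proof.** Let $(\mathcal H,c)$ be an instance of VERTEX COVER with $h$ nodes and, without loss of generality, $0\le c<h$. Add a set $B$ of $h$ new nodes and a set $T$ of $(2h)^{\lceil1/\epsilon\rceil}$ new nodes. Join every node of $T$ to every node of $B$. Join each node of $\mathcal H$ to as many nodes of $B$ as are needed to raise its degree to $h$; at least one is needed. The resulting graph $\mathcal G$ is connected and has polynomial size. Put $k=h+c$ and $t=h$. Then $k<2h\le\min(|T|,n^\epsilon)$.

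We claim that $\lambda(S)\ge h$ if and only if $S$ is a vertex cover of $\mathcal G$. All degrees are at least $h$, so a vertex cover makes $\boldsymbol L(S)$ diagonal with entries at least $h$. Suppose instead that some edge $(i,j)$ has both ends outside $S$. Since $B$ is independent, one end, say $i$, lies outside $B$ and has degree exactly $h$. Then $\boldsymbol L(S)-h\boldsymbol I$ has the principal minor

$$
\det\begin{pmatrix}0&-1\\-1&d_j-h\end{pmatrix}=-1.
$$

This matrix is therefore not positive semidefinite, so $\lambda(S)<h$, which proves the claim.

A vertex cover of $\mathcal G$ with at most $k$ nodes omits some node of $T$, and so contains all of $B$. It must then cover $\mathcal H$ with at most $c$ further nodes. Conversely, $B$ together with a vertex cover of $\mathcal H$ of size at most $c$ covers $\mathcal G$, and this cover can be enlarged to exactly $k$ nodes. Hence some feasible $S$ has $\lambda(S)\ge t$ if and only if $(\mathcal H,c)$ is a yes-instance. As in Remark 4.2, an optimal set decides the instance by a direct check. □

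## V. Conclusions

Once leaves have equalized the degrees of the input graph, the trace shows that the smallest grounded eigenvalue reaches the common degree exactly when the ungrounded nodes form an independent set of that graph. This proves the NP-hardness theorem of [3] directly from INDEPENDENT SET, and it includes the 3-regular case. Short additional arguments rule out polynomial-time approximation ratios above $2/3$ on 3-regular graphs unless P = NP, and give hardness on general connected graphs with $k\le n^\epsilon$ for each fixed $\epsilon>0$.
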